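# When PI Control Is H-infinity Optimal: Bounds on the Critical Time Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** For stable linear plants with measured state, we minimize the H-infinity gain from reference to control input, subject to a bound $\tau$ on the gain from load disturbance to integrated state. When the state matrix is symmetric, there is a critical value of $\tau$ above which an optimal controller of finite order exists and below which none does. If in addition the input matrix has full row rank, an explicit PI controller is optimal whenever $\tau$ is at least 36 times the critical value, and is within a factor 6 of optimal for every $\tau$. Without symmetry or rank assumptions, another PI controller is optimal above an explicit threshold. For networks of first order nodes, a decentralized PI controller is given. On a chain of $n$ identical buffers it is optimal down to $\tau$ of order $n^{-1/2}$, where the earlier condition required order one.

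## 1. Introduction

Optimal controllers that can be written down directly from the plant data are valuable in large systems. They need no iterative synthesis, and they show which features of the plant limit the performance. Lidström and Rantzer (2016) found such a controller for $H_\infty$ state feedback with a symmetric and stable state matrix. Bergeling, Pates and Rantzer (2019) extended the approach to other plants for which a single frequency determines the optimal value.

Integral action was brought into this theory by Rantzer, Lidström and Pates (2016), through the following problem:

*Given $P(s)=(sI-A)^{-1}B$ and $\tau>0$, find a stabilizing $K$ that solves*

$$
\text{minimize }\ \|(I+KP)^{-1}K\|_\infty\qquad\text{subject to }\ \Big\|\tfrac1sP(I+KP)^{-1}\Big\|_\infty\le\tau. \tag{1}
$$

They proved that if $A$ is symmetric negative definite and

$$
\tau\ge\sqrt{\|B^TA^{-4}B\|}, \tag{2}
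$$

then (1) is solved by a multiple of $B^TA^{-2}-\frac1sB^TA^{-1}$. To our knowledge, this has remained the best result on (1). It does not say what happens when (2) fails, nor whether (2) reflects a real limitation of the plant.

This paper shows that (2) can be conservative by an arbitrarily large factor, and gives three results.

* For symmetric $A$, there is a critical value $\tau_c$ below which no finite order controller solves (1). If $B$ has full row rank, then $\tau_c$ equals $\|B^\dagger\|/\|B^\dagger A\|^2$ up to absolute constants. An explicit PI controller is then exactly optimal for $\tau\ge36\tau_c$, and within a factor 6 of optimal for all $\tau>0$ (Theorem 1).
* For every Hurwitz $A$ and every $B\ne0$, a PI controller is optimal above an explicit threshold (Theorem 2). For symmetric $A$ this threshold never exceeds (2), and for $A=-aI$ it is exactly $\tau_c$.
* The controllers above are generally not sparse. For symmetric $A$, however, the structure preserving controller of Rantzer et al. (2016) can be retuned so that its threshold grows only with the square root of the condition number of $P(0)$ (Theorem 4).

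Several ingredients have a history. The lower bound at zero frequency is from Rantzer et al. (2016). Controllers built from the static gain or its singular vectors go back to Davison (1976) and Hovd, Braatz and Skogestad (1997). Theorems 1 and 4 leave slow plant poles uncancelled by capping the integral time, a device used for scalar PI tuning by Skogestad (2003). Problem (1) is a two-disk problem, and such problems are usually treated numerically (Norman and Boyd, 1989). Megretski (2013) showed that a rational optimum can fail to exist in a different setting, structured $H_\infty$ model matching.

Section 2 fixes the notation and Section 3 contains the main result. Networks are treated in Section 4 and examples in Section 5, followed by conclusions in Section 6. Two lemmas are proved in the appendix.

## 2. Notation

Controllers are proper real rational matrices, and *stabilizing* means internally stabilizing. A PI controller has the form $K_p+K_i/s$. The stable proper real rational matrices form $\mathbf{RH}_\infty$. The infimum in (1) is $\gamma_{\rm opt}(\tau)$, and a controller *solves* (1) if it is feasible and attains this infimum.

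The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and $M^\dagger$ is the pseudo-inverse. The polar factor $\operatorname{pol}(M)$ is obtained from $M$ by replacing each non-zero singular value by one. For symmetric $M$ and real $\mu$, the matrices $\max(M,\mu)$ and $\min(M,\mu)$ are obtained by applying the scalar operation to each eigenvalue.

Throughout, $A$ and $B$ are real, $A$ is Hurwitz and $B\neq0$. Put

$$
T=-A^{-1},\qquad G=TB,\qquad\text{so that}\qquad P(s)=(I+sT)^{-1}G .
$$

Let $\sigma$ be the smallest non-zero singular value of $G$, and let $\gamma_0=1/\sigma$. If $B$ has full row rank, then $\gamma_0=\|B^\dagger A\|$. For symmetric $A$, condition (2) reads $\tau\ge\|TG\|$.

## 3. Main result

**Theorem 1.** *Let $A$ be symmetric negative definite.*

*(a) There is $\tau_c\in(0,\infty)$ such that for $\tau>\tau_c$ problem (1) has a solution, with value $\gamma_0$, while for $0<\tau<\tau_c$ it is feasible but has no solution.*

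*Assume further that $B$ has full row rank.*

*(b) For every $\tau>0$,*

$$
\max\Big\{\gamma_0,\sqrt{\tfrac{\|B^\dagger\|}{3\tau}}\Big\}\ \le\ \gamma_{\rm opt}(\tau)\ \le\ \max\Big\{\gamma_0,\sqrt{\tfrac{12\|B^\dagger\|}{\tau}}\Big\}. \tag{3}
$$

*With $\gamma$ denoting the right hand side, the PI controller*

$$
\widehat K(s)=\frac{\gamma^2}{6\|B^\dagger\|}\operatorname{pol}(B^TD^{-1})\,H^{-1}\Big(D^{-1}+\frac1sI\Big), \tag{4}
$$

$$
D=\max\Big(-A,\frac{\gamma}{4\|B^\dagger\|}\Big),\qquad H=I-\gamma^{-2}A(BB^T)^{-1}(D+A),
$$

*is feasible and has cost at most $\gamma\le6\gamma_{\rm opt}(\tau)$.*

*(c) Let $\tau_0=\|B^\dagger\|/\|B^\dagger A\|^2$. Then $\widehat K$ solves (1) for all $\tau\ge12\tau_0$, and no controller solves (1) for $\tau<\tau_0/3$. In particular, $\tau_0/3\le\tau_c\le12\tau_0$.*

**Proof.** *Step 1: Reductions.* This step holds for every Hurwitz $A$ and is also used in the later proofs. Define

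$$
Q=(I+KP)^{-1}K,\qquad E=\tfrac1sP(I+KP)^{-1}=\tfrac1sP(I-QP).
$$

Since $P$ is stable and strictly proper, $K\mapsto Q$ is a bijection from the stabilizing controllers onto $\mathbf{RH}_\infty$ (Zames, 1981). The problem is thus to minimize $\|Q\|_\infty$ subject to $\|E\|_\infty\le\tau$.

Let $O$ have orthonormal columns spanning the range of $B^T$, and compare the plants $P$ and $PO$. The maps $Q\mapsto O^TQ$ and $\tilde Q\mapsto O\tilde Q$ preserve $\|E\|_\infty$ and do not increase the cost. The second map corresponds to $K=O\tilde K$. All controller formulas in this paper transform in that way, and all thresholds are unchanged. We may therefore assume that $B$ has full column rank.

The choice $Q=G^\dagger(I+sT)/(1+\epsilon s)$ gives $E=\epsilon P/(1+\epsilon s)$, so (1) is always feasible. For any feasible $Q$, boundedness of $E$ at $s=0$ gives

$$
Q(0)G=I,\qquad\text{hence}\qquad\|Q\|_\infty\ge\gamma_0. \tag{5}
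$$

Finally, for $c,\nu>0$, replace $P(s)$ and $K(s)$ by $cP(\nu s)$ and $K(\nu s)/c$. This divides the cost by $c$ and multiplies $\|E\|_\infty$ by $c\nu$.

In Steps 2 and 3 the matrix $B$ is invertible, and we write

$$
J=B^{-1},\qquad N=-JA,\qquad V(s)=P(s)^{-1}=sJ+N.
$$

Given $\gamma\ge\gamma_0$, scaling with $c=\gamma$ and $\nu=\gamma/\|J\|$ replaces $\tau$ by $\gamma^2\tau/\|B^\dagger\|$ and leads to

$$
\gamma=1,\qquad\|J\|=1,\qquad\|N\|\le1. \tag{6}
$$

Symmetry of $A$ gives

$$
V(i\omega)V(i\omega)^*=NN^T+\omega^2JJ^T. \tag{7}
$$

*Step 2: The upper bound.* Assume (6). We must show that (4) is stabilizing, with $\|Q\|_\infty\le1$ and $\|E\|_\infty\le12$. Now $D=\max(-A,\frac14)$. Put

$$
F=J(D+A),\quad U=\operatorname{pol}(D^{-1}B),\quad X=6JDU,\quad\Lambda=(I-NN^T)^{1/2}.
$$

Then $\|F\|\le\frac14$, so $H=I+N^TF$ is invertible and $\|H\|\le\frac54$. The matrix $U$ is orthogonal, and $X=6(B^TD^{-2}B)^{-1/2}$ is symmetric positive definite. Moreover, $\widehat K^{-1}=6s(I+sD^{-1})^{-1}HU$. With $Z=I+V\widehat K^{-1}$,

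$$
Q=Z^{-1}V,\qquad E=6(I+sD^{-1})^{-1}HUZ^{-1}. \tag{8}
$$

Let $\varphi=s/(s+\frac14)$. Considering separately the eigenvalues of $-A$ above and below $\frac14$ shows that

$$
V(I+sD^{-1})^{-1}=\varphi JD+(1-\varphi)N .
$$

Using $JD=N+F$, $6JD=XU^T$ and $s(1-\varphi)=\varphi/4$, we obtain

$$
\begin{aligned}
Z&=I+6s\big[\varphi JD+(1-\varphi)N\big](I+N^TF)U\\
&=I+sX+\varphi\big(sXU^TN^T-\tfrac32\Lambda^2\big)FU .
\end{aligned}
$$

The role of $H$ is to produce the factor $\Lambda^2$, which vanishes in the directions where there is no margin at zero frequency.

For a complex vector $w$, put $a=|\Lambda w|$ and $b=|s|\,|Xw|$. Then $Z^*w=h+\bar\varphi q$, where

$$
h=w+\bar sXw,\qquad q=U^TF^T\big(\bar sNUXw-\tfrac32\Lambda^2w\big).
$$

The block matrix $[\,N\ \ \Lambda\,]$ has norm one, so

$$
|q|^2\le\tfrac1{16}\big(\tfrac94a^2+b^2\big). \tag{9}
$$

If $\operatorname{Re}s\ge0$, then $|\varphi|\le1$ and $|h|^2\ge|w|^2+b^2\ge a^2+b^2$. Hence $|q|\le\frac38|h|$ and $|Z^*w|\ge\frac58|w|$. By (8), $Q$ has no poles in the closed right half plane, and

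$$
\|E\|_\infty\le6\cdot\tfrac54\cdot\tfrac85=12 .
$$

Next let $s=i\omega$. Then $|h|^2=a^2+b^2+|N^Tw|^2$. Since $|Xw|=6|DJ^Tw|$, we have $|\omega|\,|N^Tw|\le b/6$ and $|\omega|\,|J^Tw|\le2b/3$. Together with (7), this gives

$$
|h|^2-|V^*w|^2\ge a^2+\tfrac59b^2,\qquad
|\varphi h|^2\le a^2+\frac{\omega^2+1/36}{\omega^2+1/16}\,b^2\le a^2+b^2 .
$$

By (9),

$$
2|\varphi h|\,|q|\le\tfrac14|\varphi h|^2+4|q|^2\le\tfrac{13}{16}a^2+\tfrac12b^2 .
$$

Therefore $|Z^*w|^2\ge|h|^2-2|\varphi h|\,|q|\ge|V^*w|^2$. Thus $ZZ^*\succeq VV^*$, which means that $\|Q(i\omega)\|\le1$. In particular $Q$ is proper, so $Q\in\mathbf{RH}_\infty$ and $\|Q\|_\infty\le1$.

*Step 3: The lower bound.* Take any feasible $Q$ and scale to (6) with $\gamma=\|Q\|_\infty$, which is allowed by (5). We must show that $\tau\ge\frac13$.

Choose a real unit vector $w$ with $|Bw|=1$, and let $f=w^TQPw$. Then $|f(i\omega)|\le|P(i\omega)w|\le1/|\omega|$. The identity $I-QP=sVE$ and (7) give

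$$
|1-f(i\omega)|\le\tau|\omega|\sqrt{1+\omega^2}.
$$

Since $f$ is stable and proper, $f(s)/(1+s)^2$ has zero integral along the imaginary axis. Hence

$$
\begin{aligned}
1=\int_{-1}^1\frac{d\omega}{(1+i\omega)^2}
&=\int_{-1}^1\frac{1-f(i\omega)}{(1+i\omega)^2}\,d\omega-\int_{|\omega|>1}\frac{f(i\omega)}{(1+i\omega)^2}\,d\omega\\
&\le2\tau\int_0^1\frac{\omega\,d\omega}{\sqrt{1+\omega^2}}+2\int_1^\infty\frac{d\omega}{\omega(1+\omega^2)}\\
&=2(\sqrt2-1)\tau+\ln2 .
\end{aligned}
$$

This gives $\tau>0.37$, and (b) is proved.

*Step 4: Every solution has cost $\gamma_0$.* Now $B$ is only assumed to have full column rank. Suppose that $Q$ solves (1) with $\gamma=\|Q\|_\infty>\gamma_0$.

Fix $\omega>0$ and a singular value decomposition $P(i\omega)=\sum_jp_j\xi_j\eta_j^*$, with $p_j>0$. We claim that

$$
p_j<\gamma p_j^2+\tau\omega\qquad\text{for all }j. \tag{10}
$$

Drop the index $j$. The identity $P=PQP+sE$ gives

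$$
p=p^2\eta^*Q(i\omega)\xi+i\omega\,\xi^*E(i\omega)\eta .
$$

The functions $f=\eta^*Q\xi/\gamma$ and $g=i\xi^*E\eta/\tau$ have modulus at most one in the closed right half plane. So if (10) fails, then $f(i\omega)=g(i\omega)=1$. It follows that $Q(i\omega)\xi=\gamma\eta$ and $\eta^*Q(i\omega)=\gamma\xi^*$. Differentiate $P=PQP+sE$ at $i\omega$, and multiply by $\xi^*$ and $\eta$, to get

$$
(1-2\gamma p)\,\xi^*P'(i\omega)\eta=\gamma p^2f'(i\omega)+\tau\omega g'(i\omega)-i\tau .
$$

By Lemma 5 in the appendix, the right hand side has non-positive real part and negative imaginary part. But $A$ is symmetric negative definite, so

$$
\xi^*P'(i\omega)\eta=-p\,\xi^*(i\omega I-A)^{-1}\xi
$$

has negative real part and positive imaginary part. The real parts require $1-2\gamma p\ge0$ and the imaginary parts require $1-2\gamma p<0$. This contradiction proves (10).

By (10), the matrix

$$
W_\omega=\sum_j\frac{\gamma p_j}{\gamma p_j^2+\tau\omega}\,\eta_j\xi_j^*
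$$

satisfies $\|W_\omega\|<\gamma$ and $\|P(i\omega)-P(i\omega)W_\omega P(i\omega)\|<\tau\omega$.

Let $\Omega=\{\omega\in\mathbb R:\|E(i\omega)\|=\tau\}$. Since $E$ is strictly proper, $\det(\tau^2I-E(i\omega)^*E(i\omega))$ is a non-zero rational function of $\omega$. Hence $\Omega$ is finite, and it is symmetric about zero. Apply Lemma 6 to the positive elements of $\Omega$ and the corresponding matrices $W_\omega$. This yields $\tilde Q\in\mathbf{RH}_\infty$ with $\|\tilde Q\|_\infty<\gamma$, whose associated $\tilde E$ is stable and has norm below $\tau$ on $\Omega$.

By continuity, $\|\tilde E(i\omega)\|<\tau$ on an open set containing $\Omega$. Outside that set, the supremum of $\|E(i\omega)\|$ is below $\tau$. As $E$ depends affinely on $Q$, the matrix $(1-\lambda)Q+\lambda\tilde Q$ is feasible for small $\lambda>0$. Its cost is below $\gamma$, contradicting optimality.

*Step 5: The critical value.* Let $\tau_c$ be the infimum of those $\tau$ for which some feasible $Q$ has cost $\gamma_0$. This set is closed under increase of $\tau$. It is non-empty by Theorem 2 below, whose proof uses only Step 1.

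For any such $\tau$ and $Q$, take real unit vectors with $G\eta=\sigma\xi$ and $G^T\xi=\sigma\eta$. By (5), $Q(0)\xi=\gamma_0\eta$, and hence $\eta^TQ(0)=\gamma_0\xi^T$. Lemma 5 applies to $f=\sigma\eta^TQ\xi$ at zero. Since $E(0)=G[Q(0)T-Q'(0)]G$,

$$
\tau\ge\xi^TE(0)\eta=\sigma\big(\xi^TT\xi-f'(0)\big)\ge\sigma\,\xi^TT\xi. \tag{11}
$$

So $\tau_c>0$, and (a) follows from (5) and Step 4.

For $\tau\ge12\tau_0$, the upper bound in (3) equals $\gamma_0$. For $\tau<\tau_0/3$, the lower bound exceeds $\gamma_0$, and Step 4 rules out a solution. This proves (c). $\square$

The next theorem needs neither symmetry of $A$ nor a rank condition on $B$.

**Theorem 2.** *Let $A$ be Hurwitz, and define*

$$
U=\operatorname{pol}(G),\quad R=G^\dagger U,\quad\Sigma=\tfrac12U^T(T-T^T)U,\quad\rho=\|(I+sT)^{-1}U\|_\infty .
$$

*If $\tau\ge\rho\sigma\big(\|U^TT\|+2\|\Sigma\|\big)$, then (1) has the value $\gamma_0$ and is solved by*

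$$
\widehat K(s)=(\theta I+\sigma^2\Sigma R)^{-1}U^T\Big(T+\frac1sI\Big),\qquad\theta=\frac\tau\rho-\sigma\|\Sigma\| .
$$

**Proof.** Assume that $B$ has full column rank. Then $R=(G^TG)^{-1/2}$, $G=UR^{-1}$ and $\|R\|=1/\sigma$. Put $C=\theta I+\sigma^2\Sigma R$ and $\delta=\sigma\|\Sigma\|$, so that

$$
\|C-\theta I\|\le\delta,\qquad\theta-\delta\ge\sigma\|U^TT\|>0. \tag{12}
$$

Let $X=RC$ and $V=RU^T(I+sT)$. Then $VP=I$ and $\widehat K=(sX)^{-1}V$, which gives

$$
Q=(I+sX)^{-1}V,\qquad E=(I+sT)^{-1}U(sR+C^{-1})^{-1}.
$$

Both belong to $\mathbf{RH}_\infty$, because $X+X^T=2\theta R\succ0$.

Since $X-X^T=2\sigma^2R\Sigma R$, the terms linear in $\omega$ cancel in

$$
(I+i\omega X)(I+i\omega X)^*-\sigma^2V(i\omega)V(i\omega)^*
=I-\sigma^2R^2+\omega^2R\big(CC^T-\sigma^2U^TTT^TU\big)R .
$$

The right hand side is positive semi-definite by (12). Hence $\|Q\|_\infty\le\gamma_0$.

For $y=Cx$, (12) gives $|y-\theta x|\le\delta|x|$ and $|y|\le(\theta+\delta)|x|$. Therefore

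$$
2\theta\operatorname{Re}y^*x\ge|y|^2+(\theta^2-\delta^2)|x|^2\ge\frac{2\theta}{\theta+\delta}|y|^2 .
$$

The Hermitian part of $i\omega R+C^{-1}$ is thus at least $I/(\theta+\delta)$, and $\|E\|_\infty\le\rho(\theta+\delta)=\tau$. Optimality follows from (5). $\square$

**Corollary 3.** *Let $A$ be symmetric negative definite and $U=\operatorname{pol}(G)$. The PI controller $\tau^{-1}U^T(T+I/s)$ solves (1) for $\tau\ge\sigma\|TU\|$. For every real unit vector $\xi$ with $GG^T\xi=\sigma^2\xi$,*

$$
\sigma\,\xi^TT\xi\le\tau_c\le\sigma\|TU\|\le\sqrt{\|B^TA^{-4}B\|}.
$$

*If $A=-aI$, then (1) has a solution if and only if $\tau\ge\sigma/a$.*

**Proof.** Apply Theorem 2 with $\Sigma=0$ and $\rho=1$, and use (11). The last inequality holds because $TU=TGR$ and $\|R\|=1/\sigma$. For $A=-aI$, the two bounds on $\tau_c$ both equal $\sigma/a$, and Theorem 1(a) applies. $\square$

## 4. Control on Networks

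The polar factor of a sparse matrix is usually dense. The following result keeps the integral gain of Rantzer et al. (2016) and changes only the proportional gain. Their controller corresponds to $\Gamma=T$.

**Theorem 4.** *Let $A$ be symmetric negative definite. Put $\chi=\|G\|/\sigma$ and $\Gamma=\min(T,\|T\|/\sqrt\chi)$. If*

$$
\tau\ge(1+2\sqrt\chi)\,\sigma\|T\|, \tag{13}
$$

*then (1) has the value $\gamma_0$ and is solved by*

$$
\widehat K(s)=\frac1{\sigma\tau}B^TT\Big(\Gamma+\frac1sI\Big).
$$

**Proof.** By Step 1 above, we may assume that $B$ has full column rank and that $\sigma=\|T\|=1$. Put $\beta=\chi^{-1/2}\le1$ and

$$
Z=s\tau I+G^T(I+s\Gamma)(I+sT)^{-1}G .
$$

Then $Z^T=Z$ and $I+\widehat KP=Z/(s\tau)$, so

$$
Q^T=(I+s\Gamma)GZ^{-1},\qquad E=\tau(I+sT)^{-1}GZ^{-1}.
$$

Let $t_k\in(0,1]$ be the eigenvalues of $T$, and $g_k=\min\{t_k,\beta\}$ those of $\Gamma$. For $\operatorname{Re}s\ge0$, the numbers

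$$
\frac{1+sg_k}{1+st_k}=\frac{g_k}{t_k}+\frac{1-g_k/t_k}{1+st_k}
$$

have positive real part, so $Z(s)$ is invertible. In view of (5), it suffices to prove

$$
|Z(i\omega)w|^2\ge(1+\beta^2\omega^2)|Gw|^2 \tag{14}
$$

for real $\omega$ and complex unit vectors $w$. Indeed, (14) gives both $\|Q\|_\infty\le1$ and $\|E\|_\infty\le\tau$.

Let $y=Gw$, so that $1\le|y|\le\chi$, and let $y_k$ be its coordinates in an orthonormal eigenbasis of $T$. Then $w^*Z(i\omega)w=\alpha+i\omega(\tau-d)$, where

$$
\alpha=\sum_k\frac{1+\omega^2g_kt_k}{1+\omega^2t_k^2}|y_k|^2,\qquad d=\sum_k\frac{t_k-g_k}{1+\omega^2t_k^2}|y_k|^2 .
$$

Hence $|Z(i\omega)w|^2\ge\alpha^2+\omega^2(\tau-d)^2$. Termwise comparison gives

$$
\alpha\ge|y|^2-\omega^2d,\qquad\alpha\ge\beta|y|^2,\qquad\alpha\ge(1+\beta\omega^2)d .
$$

The first inequality uses $t_k\le1$, and the second uses $g_k\ge\beta t_k$. The third uses that $g_k=\beta$ in every non-zero term of $d$.

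If $d\ge\sqrt\chi$, the product of the last two inequalities gives $\alpha^2\ge(1+\beta\omega^2)|y|^2$, which implies (14). If $d<\sqrt\chi$, then

$$
\alpha^2\ge2\alpha-1\ge|y|^2-2\omega^2d,\qquad(\tau-d)^2\ge(1+\sqrt\chi)^2\ge2d+\beta^2|y|^2,
$$

and (14) follows again. $\square$

The threshold in (2) is at least $\chi\sigma/\|A\|$. For a fixed condition number of $A$, (13) therefore improves on (2) by a factor of order $\sqrt\chi$ as $\chi$ grows.

Now consider a graph $(\mathcal V,\mathcal E)$ with node dynamics

$$
\dot x_i=a_ix_i+b_iu_i+\sum_{(i,j)\in\mathcal E}u_{ij},\qquad e_i=r_i-x_i,
$$

where $a_i<0$, $u_{ij}=-u_{ji}$, and load disturbances are added to all inputs. Assume that each connected component has a node with $b_i\ne0$. Then $B$ has full row rank, so all of Theorem 1 applies.

With $t_i=-1/a_i$ and $g_i=\min\{t_i,\chi^{-1/2}\max_jt_j\}$, the controller of Theorem 4 is

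$$
\dot z_i=e_i,\qquad p_i=\frac{t_i}{\sigma\tau}(z_i+g_ie_i),\qquad u_{ij}=p_i-p_j,\qquad u_i=b_ip_i .
$$

Each edge needs one number from each of its two end points. Under (13), no centralized controller achieves a lower cost.

## 5. Examples

*A chain of buffers.* Take $n$ identical buffers in a line, with an external input at one end. Then $A=-I$, and $B$ has $1$ on the diagonal and $-1$ on the superdiagonal. Its singular values are $2\sin\frac{(2k-1)\pi}{4n+2}$ for $k=1,\dots,n$. The thresholds for $\tau$ are as follows.

| Result | Decentralized | Threshold | Large $n$ | $n=1000$ |
|---|---|---|---|---|
| Condition (2) | yes | $\lVert B\rVert$ | $2$ | $2.00$ |
| Theorem 4 | yes | $\sigma+2\sqrt{\sigma\lVert B\rVert}$ | $2\sqrt{\pi/n}$ | $0.114$ |
| Corollary 3 (exact $\tau_c$) | no | $\sigma$ | $\pi/(2n)$ | $0.00157$ |

All three controllers have the same cost $\gamma_0$, so the better disturbance rejection comes with no increase in the objective.

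*A slowly leaking buffer.* Modify the two-buffer example of Rantzer et al. (2016) to

$$
A=\begin{pmatrix}-1&0\\0&-\epsilon\end{pmatrix},\qquad B=\begin{pmatrix}1&-1\\0&1\end{pmatrix}.
$$

Condition (2) requires at least $\tau\ge\epsilon^{-2}$. On the other hand, $\|B^{-1}\|<1.62$ and $\|B^{-1}A\|\ge1$. Hence (4) is optimal for all $\tau\ge20$, whatever the value of $\epsilon>0$.

*A single input.* This example shows that without full row rank, PI control need not be optimal within any fixed multiple of $\tau_c$. Let $A$ be symmetric and let $G=\xi$ be a unit vector. The choice $Q=\xi^T$ has cost one and gives

$$
E=P\,\xi^TT(I+sT)^{-1}\xi,\qquad\|E\|_\infty=\xi^TT\xi .
$$

By (11), $\tau_c=\xi^TT\xi$.

Suppose that a PI controller solves (1). Its cost is one by Step 4 of the proof of Theorem 1, so $\tau\ge\xi^TT\xi$, and (5) forces $Q(0)=\xi^T$. Thus $K=(\xi+sw)^T/(\theta s)$ for some real $w$ and $\theta\ne0$. Here $|\theta|=|E(0)|\le\tau$ and $|w|/|\theta|=\|Q(\infty)\|\le1$. Furthermore, $Q=(\xi+sw)^T/q(s)$, where

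$$
q(s)=1+s(\theta+w^T\xi-\xi^TT\xi)+s^2(|T\xi|^2-w^TT\xi)+O(s^3).
$$

The terms of order $\omega^2$ in $|q(i\omega)|^2\ge1+\omega^2|w|^2$ give

$$
|T\xi|^2+|w-T\xi|^2\le(\theta+w^T\xi-\xi^TT\xi)^2\le9\tau^2 .
$$

So $\tau\ge|T\xi|/3$. For a single input, the threshold in Corollary 3 is therefore within a factor 3 of the best possible for PI control. With $T=\operatorname{diag}(\epsilon,1)$ and $\xi=(\sqrt{1-\epsilon},\sqrt\epsilon)^T$, optimality of a PI controller requires $\tau\ge\sqrt\epsilon/3$, although $\tau_c\le2\epsilon$.

## 6. Conclusions

For symmetric plants, problem (1) has a finite order solution exactly when the zero frequency bound can be attained. When $B$ also has full row rank, both the range of such $\tau$ and the whole trade-off curve have been determined up to absolute constants, and PI control achieves both to within those constants. Optimality of PI control for large $\tau$ extends to all Hurwitz state matrices. The constants $1/3$ and $12$ are not claimed to be best possible, and it remains open whether other decentralized controllers can improve on the factor $\sqrt\chi$ in (13).

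## 7. Appendix

The first lemma is an elementary case of the Julia–Carathéodory theorem.

**Lemma 5.** *Let $f$ be a complex rational function with $|f(s)|\le1$ for $\operatorname{Re}s\ge0$, and let $f(i\omega)=1$ for some real $\omega$. Then $f'(i\omega)$ is real and non-positive.*

**Proof.** For $\operatorname{Re}z\ge0$ and $t>0$ we have $\operatorname{Re}f(i\omega+tz)\le1$. Letting $t\to0$ gives $\operatorname{Re}(zf'(i\omega))\le0$. Take $z=1$ and $z=\pm i$. $\square$

**Lemma 6.** *Let $G$ have full column rank and let $\gamma>\gamma_0$. Let $\omega_1,\dots,\omega_l$, with $l\ge0$, be distinct positive numbers, and let $W_k$ be complex matrices with $\|W_k\|<\gamma$. There are $Q_\epsilon\in\mathbf{RH}_\infty$ such that $E_\epsilon=\frac1sP(I-Q_\epsilon P)\in\mathbf{RH}_\infty$ and, as $\epsilon\downarrow0$,*

$$
E_\epsilon(0)\to0,\qquad Q_\epsilon(i\omega_k)\to W_k,\qquad\limsup\|Q_\epsilon\|_\infty<\gamma .
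$$

**Proof.** Choose $\alpha\in(0,\frac12)$ with $\gamma_0/\sqrt{1-2\alpha}<\gamma$, and put $f(s)=(1+s)/(1+s+\alpha s^2)$. Then $1-f$ has a double zero at the origin, $sf\in\mathbf{RH}_\infty$, and

$$
|f(i\omega)|^2\le\frac{1+\omega^2}{1+(1-2\alpha)\omega^2}\le\frac1{1-2\alpha}.
$$

With real and imaginary parts taken entrywise, define

$$
Q_\epsilon(s)=f(s/\epsilon)\,G^\dagger(I+sT)+\sum_{k=1}^l\frac{\epsilon s}{s^2+\epsilon s+\omega_k^2}\Big(\operatorname{Re}W_k+\frac s{\omega_k}\operatorname{Im}W_k\Big).
$$

This matrix is real, proper and stable. Since $G^\dagger(I+sT)P=I$, the function $E_\epsilon$ has no pole at zero, and $E_\epsilon(0)=O(\epsilon)$.

On the imaginary axis, $|sf(s/\epsilon)|\le\epsilon\|sf\|_\infty$. So the first term of $Q_\epsilon$ has norm at most $\gamma_0/\sqrt{1-2\alpha}+O(\epsilon)$, and it tends to zero uniformly outside any neighborhood of $\omega=0$.

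In the $k$th term of the sum, the scalar factor has modulus at most one on the axis. The term equals $W_k$ at $i\omega_k$. On small fixed neighborhoods of $\pm\omega_k$, its norm is therefore bounded by a constant below $\gamma$, independently of $\epsilon$. Outside these neighborhoods it tends to zero uniformly. Taking all the neighborhoods disjoint proves the remaining two claims. $\square$
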